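# Differentially Private Random Block Coordinate Descent Without a Descent Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate descent suits private learning because its step sizes and its noise can both be adapted to individual coordinates. Maranjyan, Sadiev and Richtárik (2024) established privacy and utility guarantees for DP-SkGD, a private block coordinate method with arbitrary sampling. Their utility proof couples a recursion for function values with a recursion for distances. We give a proof that tracks a single weighted distance and consists of one identity, one inequality and one telescoping sum. It yields the convex and the strongly convex guarantees for the same algorithm and parameters, with explicit constants, and it needs smoothness only at the minimizer. We also prove the privacy guarantee by comparing two densities directly, so the analysis is self-contained.

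## 1 Introduction

Randomized coordinate descent changes a few variables at a time, each with its own step size (Nesterov, 2012; Qu and Richtárik, 2016). This has an additional benefit in differentially private empirical risk minimization (Chaudhuri et al., 2011; Bassily et al., 2014). A few partial derivatives can be much less sensitive to one record than the whole gradient, so they can be released with less noise.

Mangold et al. (2022) exploited this in DP-CD, which updates one uniformly chosen coordinate per step. Building on the sketched gradient method of Safaryan et al. (2021), Maranjyan et al. (2024) allowed an arbitrary random set of coordinates. Their main result, Theorem 4.2 of their paper, bounds the excess risk of the resulting method, DP-SkGD.

Both analyses pass through a descent lemma, which controls how the objective changes in one step. We show that the theorem on DP-SkGD needs no such control. In a suitable norm, each step decreases the expected squared distance to a minimizer by at least twice the current excess risk, up to a fixed noise term. Summing this inequality gives the theorem.

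The ingredients have precedents. Weighting a norm by inverse sampling probabilities is a device of Iutzeler et al. (2013, proof of Theorem 2) and Combettes and Pesquet (2015, proof of Theorem 3.2), who used it to prove almost sure convergence. For full gradients without noise, the one-step inequality and its derivation appear in Goujaud et al. (2022, Theorems 2.1 and 2.6). Our contribution is to show that these two ideas together replace the existing utility analysis.

## 2 Problem formulation and Contributions

Given a dataset $D=(\zeta_1,\dots,\zeta_n)\in\mathcal X^n$ and a loss $\ell:\mathbb R^d\times\mathcal X\to\mathbb R$, the task is to release privately an approximate minimizer of
$$
f(w):=\frac1n\sum_{i=1}^n\ell(w;\zeta_i).
$$
We fix a minimizer $w^\star$ and write $f^\star=f(w^\star)$.

### 2.1 Summary of Contributions

- In Section 4.1, we recover the privacy theorem of Maranjyan et al. (2024) with the same noise scales. The proof establishes a pointwise inequality between densities and invokes no composition or conversion theorem.
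- In Section 4.2, we recover both cases of their utility theorem under weaker hypotheses. One short lemma takes the place of five.
- In Section 4.3, we compare the proofs. An example shows that the two consequences of smoothness used in the original argument can fail under our hypotheses.

## 3 Preliminaries and Assumptions

We use the notation of Maranjyan et al. (2024), and write $[d]=\{1,\dots,d\}$.

### 3.1 Norms

The Euclidean norm is $\|\cdot\|$. For a positive diagonal matrix $\mathbf D$, let $\|w\|_{\mathbf D}^2=\langle \mathbf Dw,w\rangle$. We fix $\mathbf M=\mathrm{Diag}(M_1,\dots,M_d)$ with all $M_j>0$.

### 3.2 Random Sets and Sketches

Let $S\subseteq[d]$ be a random set with law $\mathcal S$, and let $\mathrm{Range}(\mathcal S)$ be the collection of its possible values.

**Assumption 3.1.** The set $S$ is almost surely nonempty, and $p_j:=\mathrm{Prob}(j\in S)>0$ for every $j$.

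Put $\mathbf P=\mathrm{Diag}(p_1,\dots,p_d)$, and let $\mathbf I_U$ be the projection onto the coordinates in $U$. The sketch associated with $S$ is $\mathbf C=\mathbf I_S\mathbf P^{-1}$. We measure distances with
$$
\mathbf A:=\mathbf M\mathbf P^{-1}.
$$
Since $p_j\le1$, we have $\|w\|_{\mathbf M}\le\|w\|_{\mathbf A}$.

### 3.3 Assumptions

We list only the properties that the proofs use.

**Assumption 3.2 (Differentiability and convexity).** Every $\ell(\cdot;\zeta)$ is differentiable, and $f$ is convex.

**Assumption 3.3 (Quadratic upper bound).** For all $w$,
$$
f(w)-f^\star\le\tfrac12\|w-w^\star\|_{\mathbf M}^2 .
$$

**Assumption 3.4 (Bounded sensitivity).** For each $U\in\mathrm{Range}(\mathcal S)$ there is $L_U>0$ such that, for all $w,\zeta,\zeta'$,
$$
\|\mathbf I_U(\nabla\ell(w;\zeta)-\nabla\ell(w;\zeta'))\|\le 2L_U .
$$

The last assumption is used only in the strongly convex case.

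**Assumption 3.5 (Quadratic growth).** There is $\kappa>0$ such that, for all $w$,
$$
\|w-w^\star\|_{\mathbf A}^2\le2\kappa\,(f(w)-f^\star).
$$

Assumptions 3.3 and 3.5 together force $\kappa\ge1$.

Maranjyan et al. (2024) make Assumption 3.1 and take every loss to be differentiable and convex, which gives Assumption 3.2. Their remaining hypotheses imply ours as follows.

**Lemma 3.6 (Proof in Appendix A).** *Let Assumptions 3.1 and 3.2 hold.*

1. *Suppose that $f$ is $\mathbf M$-component-smooth, that is, $f(w)\le f(v)+\langle\nabla f(v),w-v\rangle+\frac12\|w-v\|_{\mathbf M}^2$ for all $v,w$. Then Assumption 3.3 holds.*
2. *Suppose that $\ell$ is component-Lipschitz, that is, $|\ell(w+\mathbf I_Uv;\zeta)-\ell(w;\zeta)|\le L_U\|\mathbf I_Uv\|$ for all $v,w,\zeta$ and $U\in\mathrm{Range}(\mathcal S)$. Then Assumption 3.4 holds.*
3. *Suppose that $f$ is $\mu$-strongly convex. Then Assumption 3.5 holds with $\kappa=\frac1\mu\max_j\frac{M_j}{p_j}$.*

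The weaker form of Assumption 3.4 matters in the strongly convex case. A component-Lipschitz loss grows at most linearly, so its empirical average cannot be strongly convex on all of $\mathbb R^d$. Assumption 3.4, however, survives the addition of any differentiable regularizer that does not depend on the data. For example, ridge-regularized logistic regression with bounded features satisfies Assumptions 3.2–3.5.

### 3.4 Differential Privacy (DP)

Datasets $D,D'\in\mathcal X^n$ are *neighbors* if they agree in all but at most one record.

**Definition 3.7 (see Dwork and Roth, 2014).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$
\mathrm{Prob}(\mathcal A(D)\in E)\le e^\epsilon\,\mathrm{Prob}(\mathcal A(D')\in E)+\delta
$$
for all neighbors $D,D'$ and all measurable sets $E$.

## 4 Differentially Private Sketched Gradient Descent

The method of Maranjyan et al. (2024) runs $T$ epochs of $K$ steps, with fresh randomness at every step.

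> **Algorithm 1: DP-SkGD**
>
> **Input:** $w^0\in\mathbb R^d$, diagonal step size matrix $\mathbf\Gamma$, integers $T$ and $K$, law $\mathcal S$, noise scales $\sigma_U$.
>
> For $t=0,\dots,T-1$:
>
> 1. Set $\theta^0=w^t$.
> 2. For $k=0,\dots,K-1$, draw $S\sim\mathcal S$, then draw $\eta\sim\mathcal N(0,\sigma_S^2\mathbf I)$, and set $\theta^{k+1}=\theta^k-\mathbf\Gamma\mathbf C(\nabla f(\theta^k)+\eta)$.
> 3. Set $w^{t+1}=\frac1K\sum_{k=1}^K\theta^k$.
>
> **Output:** $w_{\rm priv}=w^T$.

If $KT=0$, no step is taken and the output is $w^0$.

### 4.1 Privacy Guarantees

As usual, the privacy statement treats the inputs listed in Algorithm 1 as fixed independently of the dataset.

**Theorem 4.1 (Proof in Appendix B).** *Let Assumptions 3.1, 3.2 and 3.4 hold, and let $0<\epsilon\le1$ and $0<\delta<1/3$. Algorithm 1 is $(\epsilon,\delta)$-DP when*
$$
\sigma_U^2=\frac{12L_U^2KT\log(1/\delta)}{n^2\epsilon^2}\qquad\text{for all }U\in\mathrm{Range}(\mathcal S).\tag{1}
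$$

### 4.2 Utility Guarantees

Define
$$
\Sigma_S^2:=\mathbb E\|\mathbf CL_S\mathbf 1\|^2_{\mathbf P\mathbf M^{-1}}
=\mathbb E\Big[L_S^2\sum_{j\in S}\frac1{p_jM_j}\Big],
\qquad
\nu:=\frac{\Sigma_S\sqrt{\log(1/\delta)}}{n\epsilon},
$$
where $\mathbf 1=(1,\dots,1)^\top$.

**Theorem 4.2 (Proof in Appendix C).** *Let Assumptions 3.1–3.4 hold, and let $0<\epsilon\le1$ and $0<\delta<1/3$. Run Algorithm 1 with $\mathbf\Gamma=\mathbf P\mathbf M^{-1}$ and the noise scales (1).*

- ***Convex Case.*** *Let $R\ge\|w^0-w^\star\|_{\mathbf M\mathbf P^{-1}}$, and take $T=1$ and $K=\lfloor R/\nu\rfloor$. Then*
$$
\mathbb E[f(w_{\rm priv})-f^\star]\le7R\nu=\frac{7\,\Sigma_SR\sqrt{\log(1/\delta)}}{n\epsilon}.
$$

- ***Strongly Convex Case.*** *Let Assumption 3.5 hold as well, let $F\ge f(w^0)-f^\star$, and take*
$$
K=\lfloor2(1+\kappa)\rfloor,\qquad
T=\Big\lfloor\log_2\max\Big\{1,\frac{F}{(1+\kappa)\nu^2}\Big\}\Big\rfloor .
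$$
*Then*
$$
\mathbb E[f(w_{\rm priv})-f^\star]\le(2+24T)(1+\kappa)\nu^2 .
$$
*In particular, if $f$ is $\mu$-strongly convex and $\kappa$ is as in Lemma 3.6, the bound is*
$$
\widetilde{\mathcal O}\Big(\frac1\mu\max_{j\in[d]}\Big\{\frac{M_j}{p_j}\Big\}\,\Sigma_S^2\,\frac{\log(1/\delta)}{n^2\epsilon^2}\Big),
$$
*where $\widetilde{\mathcal O}$ hides an absolute constant and the logarithmic factor $1+T$.*

Choosing $R=\|w^0-w^\star\|_{\mathbf M\mathbf P^{-1}}$ and $F=f(w^0)-f^\star$ and applying Lemma 3.6 gives Theorem 4.2 of Maranjyan et al. (2024), with their $K$ and $T$ rounded to nonnegative integers. Allowing larger $R$ and $F$ lets one set the parameters from public bounds. In the strongly convex case we use the value of $K$ from their Appendix E.2; their main text misprints it by placing $\max_j M_j/p_j$ in the denominator.

#### 4.2.1 Block Sampling

Suppose that $S$ is one block of a partition $B_1,\dots,B_b$ of $[d]$. The probabilities then cancel in the definition of $\Sigma_S$, leaving
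$$
\Sigma_S^2=\sum_{i=1}^bL_{B_i}^2\sum_{j\in B_i}\frac1{M_j}.
$$
The rates for uniform, importance and full sampling follow by substitution in Theorem 4.2.

Assumption 3.5 also covers $\mu_{\mathbf M}$-strong convexity with respect to $\|\cdot\|_{\mathbf M}$, with $\kappa=1/(\mu_{\mathbf M}\min_jp_j)$. For a single uniformly chosen coordinate this is $d/\mu_{\mathbf M}$. We thus obtain the strongly convex rate of Mangold et al. (2022) when there is no proximal term.

### 4.3 Comparison

#### 4.3.1 Comparison with the Original Proof

The utility proof of Maranjyan et al. (2024, Appendix E) is the only earlier one that we know for this theorem. It proceeds through five lemmas:

1. a computation of the moments of the sketched gradient;
2. a descent lemma;
3. a distance recursion, which uses the cocoercivity inequality $\langle\nabla f(w),w-w^\star\rangle\ge\|\nabla f(w)\|^2_{\mathbf M^{-1}}$;
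4. a combination of the two recursions with a weight $\alpha$;
5. a summation over one epoch.

We keep the expansion of the squared distance that begins their third step. We bound it directly by the excess risk, using the value of $f$ at one auxiliary point, and then sum. The descent lemma, cocoercivity and the combination step all disappear.

**Table 1.** The two utility proofs. Here $r=\mathbb E\|w^t-w^\star\|_{\mathbf A}^2$, $e_t=\mathbb E[f(w^t)-f^\star]$, and $V$ is the noise term in Lemma C.1.

| | Maranjyan et al. (2024) | This paper |
|---|---|---|
| Lemmas | five | one |
| One-step recursions | function value and distance | distance |
| Use of smoothness | descent and cocoercivity | upper bound at $w^\star$ |
| Stated bound on $e_{t+1}$ | $\frac{r+2e_t}{2K}+V$ | $\frac r{2K}+\frac V2$ |

The discarded inequalities are not implicit in our argument, because they can be false under our assumptions. Take $d=1$, $M_1=1$ and $w^\star=0$. Let $f$ be the even function with $f(0)=0$ and
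$$
f'(w)=\min\{1,\max\{0,4w-2\}\}\qquad(w\ge0).
$$
It is convex, differentiable and Lipschitz, and $f(w)\le\max\{0,|w|-\frac12\}\le\frac12w^2$. At $w=\frac34$ we have $f(w)=\frac18$ and $f'(w)=1$. Cocoercivity would give $\frac34\ge1$. The descent inequality $f(w-f'(w))\le f(w)-\frac12f'(w)^2$ would give $0\le-\frac38$.

For privacy, the original proof combines the Rényi divergence of Gaussians with a composition theorem and a conversion to $(\epsilon,\delta)$-DP. Appendix B carries out the underlying exponential moment calculation once, on the whole run. That method is due to Abadi et al. (2016), Bun and Steinke (2016) and Mironov (2017), and we claim only a short presentation of it.

#### 4.3.2 Comparison with Other Coordinate Descent Analyses

The analysis of DP-CD by Mangold et al. (2022) also tracks function values together with distances. So do the non-private analyses of Qu and Richtárik (2016) and Taylor and Bach (2019). Those arguments achieve things that ours does not, such as handling a separable nonsmooth regularizer or bounding the last iterate. Neither is part of the theorem on DP-SkGD, which concerns an averaged iterate and has no proximal term.

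## 5 Conclusion and Future Work

Both utility guarantees for DP-SkGD follow from one inequality for a weighted distance. That inequality requires only convexity and a quadratic upper bound at a minimizer.

We have not treated composite objectives. For a proximal gradient step, the analogous inequality controls the objective at the fully updated point, which a coordinate method does not compute. It would be interesting to find an equally short argument in that setting.

## Appendix A: Lemma on Sensitivity and Growth

**Proof of Lemma 3.6.** Since $\nabla f(w^\star)=0$, part 1 is the smoothness inequality at $v=w^\star$.

For part 2, put $v=\mathbf I_U\nabla\ell(w;\zeta)$. The derivative of $\tau\mapsto\ell(w+\tau v;\zeta)$ at $0$ equals $\|v\|^2$, and the Lipschitz condition bounds it by $L_U\|v\|$. Hence $\|v\|\le L_U$, and the triangle inequality gives Assumption 3.4.

For part 3, strong convexity at $w^\star$ gives $\|w-w^\star\|^2\le\frac2\mu(f(w)-f^\star)$. Combine this with $\|w-w^\star\|_{\mathbf A}^2\le\max_j\frac{M_j}{p_j}\,\|w-w^\star\|^2$. ∎

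## Appendix B: Privacy Analysis

**Proof of Theorem 4.1.** Let $N=KT$, which we may assume is positive. Put $\lambda=\log(1/\delta)$ and $s=3\lambda/\epsilon$, and note that $\epsilon\le1<\lambda$. The sampled sets $S_1,\dots,S_N$ have the same law for every dataset, so it suffices to prove the privacy inequality conditionally on them.

Let $y_m\in\mathbb R^{S_m}$ be the noisy gradient of step $m$, restricted to $S_m$ and divided by $\sigma_{S_m}$. The point at which this gradient is evaluated is a function of $y_1,\dots,y_{m-1}$, and the output is a function of $y=(y_1,\dots,y_N)$. Neither function depends on the data.

Write $\varphi$ for the standard Gaussian density in the relevant dimension. Under neighbors $D$ and $D'$, the densities of $y$ are
$$
q(y)=\prod_{m=1}^N\varphi(y_m-a_m),\qquad q'(y)=\prod_{m=1}^N\varphi(y_m-a'_m).
$$
Here $a_m$ and $a'_m$ are the restricted and rescaled gradients of the two objectives at the same point, so they depend only on $y_1,\dots,y_{m-1}$. By Assumption 3.4 and (1),
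$$
\|a_m-a_m'\|^2\le\frac{4L_{S_m}^2}{n^2\sigma_{S_m}^2}=\frac{\epsilon^2}{3N\lambda}.
$$

Define $\tilde q(y)=\prod_m\varphi\big(y_m-a_m-s(a_m-a_m')\big)$. Integrating out $y_N,\dots,y_1$ in that order shows that $\tilde q$ is a probability density. Completing the square in each factor gives
$$
q\Big(\frac q{q'}\Big)^s
=\tilde q\,\exp\Big(\frac{s(1+s)}2\sum_{m=1}^N\|a_m-a_m'\|^2\Big)
\le\tilde q\,e^{(\epsilon+3\lambda)/2}\le\tilde q\,e^{2\lambda}.
$$
Wherever $q>e^\epsilon q'$, the left side is at least $qe^{s\epsilon}=qe^{3\lambda}$, so that $q\le e^{-\lambda}\tilde q=\delta\tilde q$. Therefore, at every point,
$$
q\le e^\epsilon q'+\delta\tilde q .
$$
Integrating over the set of $y$ whose output lies in $E$ gives the inequality of Definition 3.7. ∎

## Appendix C: Proof of Utility Guarantees

Both cases follow from a bound for one epoch.

**Lemma C.1 (Proof in Appendix C.3).** *Let Assumptions 3.1–3.3 hold, let $\mathbf\Gamma=\mathbf P\mathbf M^{-1}$, and let $K\ge1$. For any noise scales,*
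$$
\mathbb E[f(w^{t+1})-f^\star]\le\frac{\mathbb E\|w^t-w^\star\|_{\mathbf A}^2}{2K}+\frac V2,
\qquad\text{where}\quad
V:=\mathbb E\Big[\sigma_S^2\sum_{j\in S}\frac1{p_jM_j}\Big].
$$

For the noise scales (1), we have $V=12KT\nu^2$.

### C.1 Convex Case

If $K\ge1$, then $R/(2\nu)\le K\le R/\nu$. Lemma C.1 with $T=1$ gives
$$
\mathbb E[f(w_{\rm priv})-f^\star]\le\frac{R^2}{2K}+6K\nu^2\le7R\nu .
$$
If $K=0$, then $R<\nu$, and Assumption 3.3 gives $f(w^0)-f^\star\le R^2/2\le R\nu$. ∎

### C.2 Strongly Convex Case

We use the usual halving argument, as do Mangold et al. (2022) and Maranjyan et al. (2024). Let $e_t=\mathbb E[f(w^t)-f^\star]$. Since $K\ge2\kappa$, Lemma C.1 and Assumption 3.5 give
$$
e_{t+1}\le\frac\kappa K\,e_t+\frac V2\le\frac{e_t+V}2 .
$$
By induction, $e_T\le2^{-T}F+V$. The choice of $T$ gives $2^{-T}F\le2(1+\kappa)\nu^2$, and the choice of $K$ gives $V\le24T(1+\kappa)\nu^2$. Adding these proves the bound. Its $\widetilde{\mathcal O}$ form follows from $1+\kappa\le2\kappa$. ∎

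### C.3 Proof of the Auxiliary Lemma

Condition on the run up to $\theta^k$, and write $u=\theta^k-w^\star$ and $g=\nabla f(\theta^k)$.

**The identity.** Since $\mathbf\Gamma\mathbf C=\mathbf M^{-1}\mathbf I_S$, the step subtracts $(g_j+\eta_j)/M_j$ from $u_j$ for $j\in S$ and leaves the other coordinates unchanged. Thus
$$
\|\theta^{k+1}-w^\star\|_{\mathbf A}^2-\|u\|_{\mathbf A}^2
=\sum_{j\in S}\frac1{p_j}\Big(\frac{(g_j+\eta_j)^2}{M_j}-2u_j(g_j+\eta_j)\Big).
$$
Given $S$, each $\eta_j$ has mean $0$ and variance $\sigma_S^2$. Also, $j\in S$ with probability $p_j$. Averaging over $\eta$ and then over $S$, we find that the conditional expectation of the right side is
$$
\|g\|_{\mathbf M^{-1}}^2-2\langle g,u\rangle+V.\tag{2}
$$

**The inequality.** By convexity, $f$ lies above its tangent plane at $\theta^k$. By Assumption 3.3, it lies below a paraboloid centered at $w^\star$. At the point $z=w^\star+\mathbf M^{-1}g$, these two bounds read
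$$
f(\theta^k)+\|g\|^2_{\mathbf M^{-1}}-\langle g,u\rangle\;\le\; f(z)\;\le\; f^\star+\tfrac12\|g\|^2_{\mathbf M^{-1}} .
$$
Hence (2) is at most $V-2(f(\theta^k)-f^\star)$.

**The sum.** Put $r_k=\mathbb E\|\theta^k-w^\star\|_{\mathbf A}^2$ and $h_k=\mathbb E[f(\theta^k)-f^\star]\ge0$. We have shown that
$$
r_{k+1}+2h_k\le r_k+V.\tag{3}
$$
In particular, all these expectations are finite, by induction over steps and epochs. Sum (3) over $k=0,\dots,K-1$, and use $2h_K\le r_K$, which follows from Assumption 3.3 and $\|\cdot\|_{\mathbf M}\le\|\cdot\|_{\mathbf A}$. This gives
$$
2\sum_{k=0}^Kh_k\le r_0+KV .
$$
Finally, convexity of $f$ yields
$$
\mathbb E[f(w^{t+1})-f^\star]\le\frac1K\sum_{k=1}^Kh_k\le\frac{r_0}{2K}+\frac V2,
$$
which is the claim because $\theta^0=w^t$. ∎
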